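# Fastest Selection Can Be the Slowest: Relay Staleness in Multi-Server FL with Overlapping Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-server Federated Learning (FL) framework FedOC, neighboring edge servers (ESs) exchange models in real time, and a client covered by two ESs joins the one whose model arrives first. We ask whether this *Fastest Selection* rule makes rounds fast. Under real-time relaying it can do the opposite. A straggling ES broadcasts before its neighbors, because they are waiting for it, and so it attracts all of its overlapping clients. On a uniform ring, this gives the worst round time of any association rule, up to one relay delay. If relayed models may be one round old, the same rule on the same ring gives exactly the best round time. We then determine the worst-case tradeoff on general networks with additive latencies. With staleness $s$, the excess over the optimal round time is $\Theta(\log s/s)$ for every fixed degree bound of at least three. It is $O(1/s)$ on chains and rings, which is tight on rings. These bounds do not depend on the number of ESs. The excess vanishes once $s$ is linear in the number of ESs, and this order is also tight.

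## I. Introduction

Federated Learning (FL) trains a shared model in rounds while the data stay on the clients [1]. In wireless networks, several edge servers (ESs) can replace a distant cloud server, each serving one cell. Where cells overlap, some clients can reach two ESs, and these overlapping clients (OCs) can carry information between cells [2], [3].

FedOC, proposed by Ji *et al.* [4], uses OCs in two ways. One Relay OC (ROC) in each overlap forwards cell models, and an ES broadcasts its next model once the relayed models have arrived. The remaining Normal OCs (NOCs) follow the *Fastest Selection* rule: they train on the first model they receive and upload to the ES that sent it.

These two mechanisms form a feedback loop. Broadcast times determine where the NOCs upload, and the uploads determine the next broadcast times. One would expect the loop to balance the load, since an early ES seems to be a lightly loaded one. Our key observation is that real-time relaying reverses this signal. The ES that finishes last has nobody to wait for, whereas its neighbors must wait for its relayed model. It therefore broadcasts before them and receives more work.

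This leads to the question of the paper: *how fast is Fastest Selection, and how stale must the relays be for it to be optimal?* To our knowledge, this has not been studied. The analysis in [4] fixes the association, and its sequel [5] assigns each OC to the nearest ES. Our contributions are as follows.

- We prove that real-time relaying makes Fastest Selection feed the straggler indefinitely, under a condition that allows nonlinear and time-varying latencies (Theorem 1).
- We propose FedOC($s$), which keeps the client rule and accepts relayed models up to $s$ rounds old. We bound its excess round time over the best dynamic association, independently of the network size (Theorem 2). On balanced chains and rings, $s=1$ is exactly optimal (Theorem 3 and Corollary 1).
- We construct networks that match the bounds up to absolute constants. A logarithmic factor is necessary at degree three and absent at degree two (Theorem 4).

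Section II reviews related work. Sections III and IV describe the model and the algorithm. Section V states the results, Section VI evaluates a three-cell deployment, and Section VII concludes. The proofs are in the Appendix.

## II. Related Works

Learning with overlapping cells is studied in [2]–[5], mainly through convergence per round. The association problem in [6] minimizes the length of a single round of hierarchical FL. Marfoq *et al.* [7] compute the long-run round time of decentralized FL by max-plus algebra. There the delays are fixed once the topology is chosen, whereas here they depend on the order of the clocks.

Bounded staleness is a standard way to tolerate stragglers [8], [9], and we do not claim it as a new device. Size-independent throughput guarantees are also known for queueing networks with blocking [10], [11]. In those models, slack absorbs variation in externally given service times. Here slack changes where the work goes, and it matters even when there is no randomness.

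If the ESs never wait for each other, Fastest Selection sends each shared load to the endpoint with the smaller cumulative load. For unit loads, this is a Frank–Wolfe iteration for the densest subgraph problem, whose convergence to the fractional optimum is known [12], [13]. It is also related to the greedy carpool algorithm [14], [15]. Those results do not cover waiting, which adds idle time that the rule then treats as load.

We borrow three ideas. Lemma 1 adapts the subset-sum invariant of the carpool analysis to simultaneous transfers. Exponential potentials, and the fact that discrete local balancing can sustain a gradient along a path, are familiar from [16]. The straggler effect and the matching bounds for finite staleness are, to our knowledge, new.

## III. System Model

### A. Network Architecture

The $L\ge2$ cells are the vertices of a connected graph with maximum degree $\Delta$. Each edge is an overlap, containing one ROC and possibly some NOCs. We write $l\sim j$ for adjacent cells. The chains and rings of [4] have $\Delta\le 2$. We consider cloud-free operation.

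Let $T_l(r)$ be the time at which the round-$r$ model of ES $l$ reaches its clients. Under Fastest Selection, cell $l$ *takes* the overlap $\{l,j\}$, meaning all of its NOCs, if $T_l(r)<T_j(r)$. In a tie, either cell may take it. A cell is *full* in a round if it takes all of its overlaps.

### B. Cell and Relay Latencies

Let $x_l(r)\ge0$ be the time that cell $l$ needs for training, uploading and the next broadcast. If ES $l$ does not wait, its next model reaches its clients at the *finishing time*
$$F_l(r)=T_l(r)+x_l(r).$$
If it waits for the round-$r$ model of ES $j$, this happens no earlier than $F_j(r)+\delta_{jl}$. In the notation of [4],
$$\delta_{jl}=t_{\rm relay}^{(j,l)}+t_{\rm cast}^{(l)}-t_{\rm cast}^{(j)}.$$
We assume $0<\delta_{jl}\le\delta$. Positivity says that a direct broadcast is faster than a relay followed by a broadcast.

As in the latency model of [4], a cell's latency does not depend on where its clients worked in the previous round. In particular, an NOC may start a round while completing its previous upload on the other cell's sub-band.

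## IV. Proposed FedOC($s$) Algorithm

### A. Algorithm Description

Fix $s\in\{0,1,\dots,\infty\}$. Training, selection, uploading and relaying proceed as in FedOC. After collecting its round-$r$ uploads, ES $l$ waits until it holds a model of round at least $r-s$ from every neighbor. It then aggregates the newest models it holds and broadcasts. Hence
$$T_l(r+1)=\max\Big\{F_l(r),\ \max_{j\sim l}\big[F_j(r-s)+\delta_{jl}\big]\Big\},\tag{1}$$
where the second term is absent for $r<s$. The case $s=0$ is the protocol described in [4]. Larger $s$ requires no additional messages.

### B. Latency Analysis

The *round time* of a run is
$$\lambda=\limsup_{r\to\infty}\frac1r\max_lT_l(r).$$
We write $\lambda_s$ for the round time under Fastest Selection. All results except Theorem 1 use the following assumption, which corresponds to sharing the uplink band at a common, fixed spectral efficiency.

**Assumption 1.** There are constants $u_l,v_e\ge0$ such that $x_l(r)$ equals $u_l$ plus the sum of $v_e$ over the overlaps $e$ that $l$ takes in round $r$.

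Put
$$\bar x_l=u_l+\sum_{e\ni l}v_e,\qquad V=\max_l\sum_{e\ni l}v_e,$$
and suppose $V>0$. A *split* assigns to each overlap $e=\{l,j\}$ amounts $y_{e,l},y_{e,j}\ge0$ with sum $v_e$. Define
$$\rho=\min_y\max_l\Big(u_l+\sum_{e\ni l}y_{e,l}\Big).$$

For every $s$ and every association rule, including centralized and time-varying rules that divide overlaps,
$$\rho\ \le\ \lambda\ \le\ \max_l\bar x_l+\delta.\tag{2}$$
The upper bound follows from (1). For the lower bound, note that $T_l(r)\ge T_l(0)+\sum_{t<r}x_l(t)$, and that the average association over $r$ rounds is a split.

## V. Theoretical Results

We begin with real-time relaying. Here the latencies may depend on the attached clients and on the round in any way.

**Theorem 1.** *Let $s=0$, and let every overlap contain an NOC. Suppose there are a set $H$ of cells and numbers $a\ge b+2\delta$ such that, in every round, full cells of $H$ have latency at least $a$ and all other cells have latency at most $b$. Suppose the times $T_l(0)$ lie in an interval of length $\delta$, and some cell of $H$ is full in round $0$.*

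*Then every cell that finishes a round last is full in that round and in the next, and $\lambda_0\ge a$.*

*Proof.* See Appendix A. ∎

The condition $a\ge b+2\delta$ becomes easier to meet as relays become faster. A negligible relay delay therefore does not remove the effect.

For $s\ge1$, the relevant parameter is the *slack*
$$\sigma=s\rho-\delta.$$

**Theorem 2.** *Suppose Assumption 1 holds, $s\ge1$ and $\sigma>0$. For all start times and all tie-breaking, $\lambda_s\le\rho+V$. Moreover:*

*(a) If $2V\le\sigma<\infty$, then*
$$\lambda_s\le\rho+\frac{4V^2}{\sigma}\ln\frac{\Delta\sigma}{V}.$$

*(b) If $\Delta\le2$ and $\sigma<\infty$, then*
$$\lambda_s\le\rho+\frac{450V^2}{\sigma}.$$

*(c) If $\sigma\ge2VL$, including $s=\infty$, then $\lambda_s=\rho$, and for all $l$ and $r$,*
$$T_l(r)\le\max_jT_j(0)+\rho r+2VL.$$

Parts (a) and (b) do not involve $L$. They are useful already at $s=1$: when $V$ and $\delta$ are small compared with $\rho$, the excess is of order $V^2/\rho$, up to the logarithm. At $s=0$ it can be of order $V$. In sufficiently balanced networks, one round of staleness removes the excess entirely.

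**Theorem 3.** *Suppose Assumption 1 holds, and let $D=\max_{l\sim j}(\bar x_l-u_j)$. Suppose every ordered pair $l\sim j$, with overlap $e$, satisfies*
$$u_l+v_e\ge\max\{\bar x_j-v_e,\ D+\delta\},\qquad u_l\ge\delta,\qquad |T_l(0)-T_j(0)|\le D.$$
*Then for every $s\ge1$, no ES ever waits and $\lambda_s=\rho$.*

**Corollary 1.** *Consider a ring with $u_l=u$ and $v_e=v$, where $v\ge2\delta$ and $u\ge v+\delta$. Let the start times be distinct and lie within $\delta$ of each other. Every association rule has round time in $[u+v,\ u+2v+\delta]$, and Fastest Selection has*
$$\lambda_0\ge u+2v,\qquad \lambda_1=u+v.$$
*On the corresponding chain with $L\ge3$, $v\ge4\delta$ and $u_1=u_L=u+v/2$, we have $\lambda_1=u+v$ and $\lambda_0\ge u+3v/2$. If some inner cell starts before both of its neighbors, then $\lambda_0\ge u+2v$.*

*Proofs.* See Appendix B for Theorem 2, and Appendix C for Theorem 3 and Corollary 1. ∎

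Thus one round of staleness moves Fastest Selection from the top of the range (2) to the bottom. Finally, all three parts of Theorem 2 have the correct order.

**Theorem 4.** *Let $\rho\ge1$, $0<\delta\le1$ and $s\ge1$ be such that $\sigma=s\rho-\delta$ is a positive integer. The following networks exist, each satisfying Assumption 1 with optimum $\rho$, and each run from a simultaneous start with a fixed tie-breaking rule.*

*(a) For every $\Delta\ge3$, a network of maximum degree at most $\Delta$ with $V=3$ and*
$$\lambda_s\ge\rho+c_0\min\Big\{1,\frac{\ln(\Delta\sigma)}{\sigma}\Big\},$$
*where $c_0>0$ is an absolute constant.*

*(b) For every $L\ge\sigma+2$, a ring of $L$ cells with $V=2$ and $\lambda_s>\rho$. For $L=2\sigma+1$, it has*
$$\lambda_s\ge\rho+\frac1{42\sigma}.$$

*Proof.* See Appendix D. ∎

The values of $V$ only fix the unit of time. Part (a) matches Theorem 2 in both $\sigma$ and $\Delta$. Part (b) matches Theorem 2(b), and it shows that exact optimality can require slack of order $VL$.

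## VI. Performance Evaluation

We evaluate (1) by hand on a deployment modeled on the 60-client experiment of [4]. Three cells in a chain have $15$, $10$ and $15$ local clients. Each overlap has one ROC and nine NOCs. An upload takes one time unit, every $\delta_{jl}$ equals $1$, and training and broadcasting together take time $\tau$. Thus
$$u=(\tau+15,\ \tau+10,\ \tau+15),\qquad v_e=9,\qquad\rho=\tau+58/3.$$

The table lists $T_l(r)-\tau r$ when the middle ES starts first.

| Round $r$ | $s=0$ | $s=1$ |
|---|---|---|
| 0 | (1, 0, 1) | (1, 0, 1) |
| 1 | (29, 28, 29) | (16, 28, 16) |
| 2 | (57, 56, 57) | (40, 38, 40) |
| 3 | (85, 84, 85) | (55, 66, 55) |
| 4 | (113, 112, 113) | (79, 76, 79) |
| Round time | $\tau+28$ | $\tau+58/3$ |

For $s=0$, the middle ES always finishes last and broadcasts first, so it keeps all 18 NOCs. For any distinct start times within one unit, Theorem 1 gives $\lambda_0\ge\tau+24$.

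A fixed association with loads $(19,20,19)$ has round time at most $\tau+21$, and no fixed association achieves less than $\tau+20$. For $s=1$, Theorem 3 applies with $D=14$. Fastest Selection therefore loses to a fixed association at $s=0$ and beats every fixed association at $s=1$.

These figures concern time per round. The experiments in [4] measure accuracy against time and favor Fastest Selection. That metric also reflects the mixing of data across cells, which we do not model.

## VII. Conclusion

We analyzed the feedback between client selection and model relaying in FedOC. Real-time relaying can turn the earliest broadcast into a sign of overload, and Fastest Selection then amplifies the straggler. Bounded staleness restores load balancing, with a worst-case excess round time that we determined up to constants.

Two questions remain open here. Our degree-two lower bound uses a ring, so Theorem 2(b) may be improvable on open chains. We also have not bounded the effect of staleness on learning progress per round, which is needed to turn round time into time to a target accuracy.

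## Appendix

### A. Proof of Theorem 1

Let $M(r)=\max_lF_l(r)$ and $M(-1)=\min_lT_l(0)$. We show by induction that in each round $r$:

- every cell has $T_j(r)\le M(r-1)+\delta$;
- some full cell of $H$ has $T_l(r)\ge M(r-1)$.

Both statements hold for $r=0$. If they hold in round $r$, then $M(r)\ge M(r-1)+a$. Any cell $j$ that is not a full cell of $H$ satisfies
$$F_j(r)\le M(r-1)+\delta+b\le M(r)-\delta.\tag{3}$$
Hence any last finisher $l$ is a full cell of $H$. Its neighbors are then not full, so they satisfy (3). By (1),
$$T_l(r+1)=M(r)<M(r)+\delta_{lj}\le T_j(r+1)\qquad(j\sim l).$$
Thus $l$ is full in round $r+1$. Equation (1) also gives $T_j(r+1)\le M(r)+\delta$ for every $j$, which completes the induction. Since $M$ grows by at least $a$ per round, $\lambda_0\ge a$. ∎

### B. Proof of Theorem 2

Let $W$ be a set of cells and $z\in\mathbb R^W$. Call $d\in\mathbb R^W$ a *downhill step* for $z$ if it is the net result of transfers along edges inside $W$ such that:

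- each transfer goes from a cell to a neighbor whose $z$-value is no larger;
- the transfers incident with any one cell total at most $V$.

Fix an optimal split $y$, and put
$$Z_l(r)=T_l(r)-\rho r-\max_jT_j(0).$$
When $l$ takes $e=\{l,j\}$, record a transfer of $y_{e,j}$ from $j$ to $l$. These transfers form a downhill step $d(r)$ for $Z(r)$, and
$$x_l(r)=u_l+\sum_{e\ni l}y_{e,l}+d_l(r)\le\rho+d_l(r).$$
Since $F_j(r-s)\le T_j(r+1-s)$, equation (1) gives
$$Z_l(r+1)\le\max\Big\{Z_l(r)+d_l(r),\ \max_{j\sim l}Z_j(r+1-s)-\sigma\Big\},\tag{4}$$
with the second term absent for $r<s$.

Let $Z^*(r)=\max_{t\le r}\max_lZ_l(t)$. Because $s\ge1$ and $\sigma>0$, (4) implies $Z^*(r+1)\le Z^*(r)+V$. Hence $\lambda_s\le\rho+V$.

**Part (a).** Put $g=\sigma/V\ge2$ and $\ell=\ln(\Delta g^2)>1$. It suffices to prove $\lambda_s-\rho\le2V\ell/g$. If $\ell>g$, this follows from the bound just proved.

Otherwise let $\varepsilon=\ell/\sigma$, so that $\varepsilon V\le1$, and define $\Phi(r)=\sum_le^{\varepsilon Z_l(r)}$. The transfers are downhill, so $\sum_le^{\varepsilon Z_l(r)}d_l(r)\le0$. Using (4) and $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
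$$\Phi(r+1)\le(1+\varepsilon^2V^2)\Phi(r)+\Delta e^{-\varepsilon\sigma}\max_{t\le r}\Phi(t).$$
Here $\Delta e^{-\varepsilon\sigma}=g^{-2}\le\varepsilon^2V^2$. Therefore $\Phi(r)\le L(1+2\varepsilon^2V^2)^r$, and $\lambda_s-\rho\le2\varepsilon V^2=2V\ell/g$.

The other two parts use an invariant. For $|W|\le N$, write $z(S)=\sum_{l\in S}z_l$ and define
$$B(k)=Vk(2N-k),\qquad X(z)=\max_{S\subseteq W}\big[z(S)-B(|S|)\big].$$

**Lemma 1.**

1. *We have $X(z)\ge0$, with equality if $z\le0$. Also $z_l\le X(z)+2VN$ for all $l$.*
2. *Let $d$ be a downhill step for $z$, and let $f\ge0$. If $z'\le\max\{z+d+f,0\}$ coordinatewise, then $X(z')\le X(z)+f(W)$.*
3. *Deleting coordinate $l$ decreases $X$ by at least $\max\{z_l-2VN,\,0\}$.*

*Proof.* On $\{0,\dots,N\}$, the increments of $B$ lie in $(0,2VN)$. Statement 1 follows by considering the empty set and singletons. For statement 3, take an optimal set for the shortened vector and use it with and without $l$.

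For statement 2, fix $S$ with $|S|=k$. Consider the bipartite graph of edges that carry a transfer from $W\setminus S$ into $S$. Let a maximum matching have size $\nu$, with endpoint sets $A\subseteq S$ and $A'\subseteq W\setminus S$. By König's theorem, $\nu$ cells cover all these edges, so $d(S)\le\nu V$. The transfers are downhill, so $z(A)\le z(A')$. Hence
$$2z(S)\le z(S\setminus A)+z(S\cup A')\le2X(z)+B(k-\nu)+B(k+\nu).$$
The right side equals $2X(z)+2B(k)-2V\nu^2$. Since $\nu\le\nu^2$, we get $(z+d)(S)-B(k)\le X(z)$.

Adding $f$ raises $X$ by at most $f(W)$. Finally, an optimal set for $z'$ contains no coordinate with $z'_l\le0$, because $B$ is increasing. On that set, $z'\le z+d+f$. ∎

**Part (c).** Take $W$ to be all cells and $N=L$. Then $X(Z(0))=0$. If $X(Z(t))=0$ for all $t\le r$, then $Z^*(r)\le2VL\le\sigma$. The second term in (4) is then nonpositive, and Lemma 1 gives $X(Z(r+1))=0$. Thus $Z_l(r)\le2VL$ always. With (2), this proves (c).

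**Part (b).** Let $n=\lfloor\sigma/(15V)\rfloor$. If $n=0$, the bound $\lambda_s\le\rho+V$ suffices. For $n\ge1$, we claim that
$$Z^*(r)\le Z^*(r_0)+15nV\qquad\text{whenever }r_0\le r\le r_0+n^2.\tag{5}$$
This implies $\lambda_s-\rho\le15V/n\le450V^2/\sigma$.

Subtract a constant so that $Z^*(r_0)=0$, and use induction on $r$. By the induction hypothesis and $15nV\le\sigma$,
$$Z(t+1)\le\max\{Z(t)+d(t),0\}\qquad(r_0\le t<r).\tag{6}$$

Fix a cell $o$, and put $N=2n+1$ and $\theta=2VN+2nV$. We define a shrinking window around $o$. Let $W(r_0)$ consist of the cells within distance $n$ of $o$. A *border cell* of a window is one with a neighbor outside it. Obtain $W(t+1)$ from $W(t)$ by repeatedly deleting a border cell with $Z_l(t+1)\ge\theta$, until no such cell remains.

First we show that $o$ is never deleted. Since $\Delta\le2$, at most two edges leave the window at any time, and they bring in at most $2V$ per round. Apply Lemma 1 to $Z$ restricted to the window. The value of $X$ starts at zero, rises by at most $2V$ per round, and falls by at least $2nV$ per deletion. As $X\ge0$, there are at most $2Vn^2/(2nV)=n$ deletions. The distance from $o$ to the complement of the window starts at $n+1$ or more, and each deletion reduces it by at most one. So $o\in W(r)$.

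Now apply Lemma 1 to $z_l(t)=Z_l(t)-\theta-V$ on the same windows. Initially $z\le0$. A border cell of $W(t)$ has $Z_l(t)<\theta$, so $z_l(t+1)\le0$ by (6). Every other cell of $W(t)$ is involved only in transfers inside $W(t)$. Statement 2 therefore applies with $f=0$, and deletions do not raise $X$. Hence $X(z(r))=0$, and
$$Z_o(r)\le\theta+V+2VN=(10n+5)V\le15nV.$$
Since $o$ was arbitrary, (5) follows. ∎

### C. Proofs of Theorem 3 and Corollary 1

Suppose adjacent clocks differ by at most $D$ in round $r$. Let $l$ take $e=\{l,j\}$, so that $g=T_j(r)-T_l(r)\in[0,D]$. For $r\ge s\ge1$,
$$F_j(r-s)+\delta\le T_j(r)+\delta\le T_l(r)+D+\delta\le F_l(r),$$
$$F_l(r-s)+\delta\le T_l(r)+\delta\le T_j(r)+u_j\le F_j(r).$$
So no ES waits in round $r$.

Next, $x_l(r)\ge u_l+v_e\ge\bar x_j-v_e\ge x_j(r)$, and $x_l(r)-x_j(r)\le D$. The new gap $g-(x_l(r)-x_j(r))$ therefore lies in $[-D,D]$. By induction, no ES ever waits. The run is thus also a run with $s=\infty$, and Theorem 2(c) gives $\lambda_s=\rho$.

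In Corollary 1, the even split gives every cell latency $u+v$. The total load does not depend on the split, so $\rho=u+v$. Also $v\le D\le2v$ and $u_l+v\ge u+v\ge\bar x_j-v$ for all $l\sim j$. Hence Theorem 3 applies.

The cell that starts first is full in round $0$. The bounds on $\lambda_0$ follow from Theorem 1 with these choices:

- on the ring, $H$ is all cells and $(a,b)=(u+2v,\ u+v)$;
- on the chain, $H$ is all cells and $(a,b)=(u+3v/2,\ u+v)$;
- on the chain with an inner cell full in round $0$, $H$ is the inner cells and $(a,b)=(u+2v,\ u+3v/2)$. ∎

### D. Proof of Theorem 4

The idea is to make Fastest Selection build a clock gradient along a tree. Extra relay links then force the leaves to wait for cells near the root, and the rule spreads this idle time back up the tree.

**Common construction.** Take a rooted tree with $v_e=1$ on every edge. Set $u_l=\rho$ at the root and $u_l=\rho-1$ elsewhere. We will add overlaps that contain only an ROC, so that $v_e=0$ on them. Giving each tree edge to the child makes every latency equal to $\rho$, so $\rho$ is the optimum.

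Set $T_l(0)=0$ and $\delta_{jl}=\delta$, and break ties toward the parent. Let $|l|$ denote the depth of $l$. The ties are inessential: for small $\kappa>0$, adding $\kappa|l|$ to $T_l(0)$ and $\kappa(|l|-|j|)$ to $\delta_{jl}$ produces the same associations without ties on tree edges.

Let $Z_l(r)=T_l(r)-\rho r$. For a cell $c$ with parent $p$, let $\chi_c=1$ if $Z_p\le Z_c$, and $\chi_c=0$ otherwise. Put $\chi_{\rm root}=0$. Then $x_l=\rho+d_l$, where
$$d_l=\sum_{c\text{ child of }l}\chi_c-\chi_l.$$
Equation (1) becomes
$$Z_l(r+1)=\max\Big\{Z_l(r)+d_l(r),\ \max_{j\sim l}\big[Z_j(r-s)+d_j(r-s)\big]-\sigma\Big\}.\tag{7}$$
In particular, all $Z_l(r)$ are integers.

Put $Y_l=Z_l+|l|$, so that $\chi_c=1$ exactly when $Y_c\ge Y_p+1$. A cell loses at most one unit, and only when it lies strictly above its parent. Hence $Y_l+d_l\ge\min_jY_j$, and $\min_jY_j$ never decreases.

Suppose every leaf has a neighbor whose depth is smaller by at least $\sigma+K$. Fix $r_0$, and let $\theta=\min_jY_j(r_0)$ and $r_1=r_0+s+1$. By (7),
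$$Y_l(r)\ge\theta+K\qquad\text{for every leaf $l$ and all }r\ge r_1.\tag{8}$$
In each network we bound the number of rounds until $\min_jY_j$ has gained a constant fraction of $K$. Since $r_0$ is arbitrary, the gain divided by this number is a lower bound on $\lambda_s-\rho$. We use $s\le\sigma+1$ throughout.

**The ring (part (b)).** Let the tree be the path $0,1,\dots,L-1$, rooted at $0$, and add the overlap $\{L-1,0\}$. Then (8) holds with $K=L-1-\sigma\ge1$. For $r\ge r_1$, define the integer deficits
$$w_l=(\theta+K-Y_l)_+\in[0,K],$$
so that $w_{L-1}=0$. Let $\xi_l$ be the indicator of $w_{l-1}>w_l$, with $\xi_0=\xi_L=0$. We claim that
$$w_l(r+1)\le w_l+\xi_l-\xi_{l+1},\tag{9}$$
where the right side is evaluated in round $r$.

If $w_l>0$, then $d_l=\xi_{l+1}-\xi_l$ and the right side is nonnegative, so (9) follows from (7). If $w_l=0$, then $\xi_{l+1}=0$. In that case $Y_l$ falls by at most one, and it can fall below $\theta+K$ only if the parent lies below $\theta+K$, which means $\xi_l=1$. This proves (9).

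Define
$$P=\sum_lw_l^2+2\sum_l(L-1-l)w_l\le2L^2K.$$
When $w$ is replaced by the right side of (9), the quadratic term changes by at most
$$-2\sum_{l\ge1}(w_{l-1}-w_l)_++2\sum_l\xi_l,$$
and the linear term changes by exactly $-2\sum_l\xi_l$. Since $P$ is increasing in each $w_l\ge0$, it falls in each round by at least
$$2\sum_{l\ge1}(w_{l-1}-w_l)_+\ge2\max_lw_l.$$
Within $2L^2$ rounds after $r_1$, we therefore reach $\max_lw_l\le K/2$. Consequently
$$\lambda_s-\rho\ge\frac{K}{2(2L^2+s+1)}>0.$$
For $L=2\sigma+1$, we have $K=\sigma$ and $2L^2+s+1\le21\sigma^2$. This proves (b).

**The branching network (part (a)).** Set
$$m=\max\Big\{4096,\Big\lceil\frac{16\sigma}{\ln(\Delta\sigma)}\Big\rceil\Big\},\qquad h=\big\lfloor\log_2\big((\Delta-2)(m-1)+1\big)\big\rfloor.$$
Then $h\ge12$ and $m<2^{h+1}$. Since $\ln t\le\sqrt t$, we have $\Delta m\ge\sqrt{\Delta\sigma}$, and so
$$h\ge\log_2(\Delta m/6)\ge\tfrac12\ln(\Delta m)\ge\tfrac14\ln(\Delta\sigma).$$
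It follows that $mh\ge4\sigma$.

The tree has depth $mh$. A cell at depth $k<mh$ has $n_k$ children, where $n_k=2$ if $m$ divides $k+1$, and $n_k=1$ otherwise. There are $2^h$ leaves and at most $2m2^h$ cells, and $V=3$.

The cells at depths $0,\dots,m-2$ can accept $(\Delta-2)(m-1)+1\ge2^h$ extra edges without exceeding degree $\Delta$. Join each leaf to one of them. Since $m(h-1)\ge\sigma+mh/2$, inequality (8) holds with $K=mh/2$.

Let
$$\varepsilon=\frac8m,\qquad\alpha=1-e^{-\varepsilon},\qquad\beta=\frac1{4m},\qquad q=1-\beta.$$
Then $\beta\le\alpha\le\varepsilon$ and $q^m\ge3/4$. Define
$$\omega_l=q^{|l|}e^{-\varepsilon(Y_l-\theta)},\qquad\Psi=\sum_l\omega_l,$$
and let $\Psi_2$ be the sum of $\omega_l$ over the cells with two children.

*Step 1: the change in one round.* By (7),
$$\omega_l(r+1)\le\omega_l\,(1+\alpha e^{\varepsilon}\chi_l)\prod_{c\text{ child of }l}(1-\alpha\chi_c).$$
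The product is at most $1$. It is also at most $1-\alpha\sum_c\chi_c$, plus $\alpha^2$ if $l$ has two children. Summing over $l$, with $p$ denoting the parent of $c$, gives
$$\Psi(r+1)-\Psi\le-\alpha\sum_c\chi_c(\omega_p-e^{\varepsilon}\omega_c)+\alpha^2\Psi_2.$$

If $\chi_c=0$, then $\omega_c\ge q\omega_p$. If $\chi_c=1$, put $t=e^{-\varepsilon(Y_c-Y_p-1)}\in(0,1]$. Then $\omega_p-e^{\varepsilon}\omega_c=(1-qt)\omega_p$. Since $1-qt\ge\max\{\beta,1-t\}$,
$$q\omega_p-\omega_c\le(1-t+\alpha)\omega_p\le\frac{2\alpha}{\beta}(1-qt)\omega_p.$$
With $E=\sum_c(q\omega_p-\omega_c)_+$, we conclude that
$$\Psi(r+1)-\Psi\le-\frac{E}{8m}+\alpha^2\Psi_2.\tag{10}$$

*Step 2: comparing $E$ with $\Psi$.* Let $A_k$ be the sum of $\omega_l$ at depth $k$, and put $A=A_{mh}$. Let $E_k$ be the part of $E$ on edges from depth $k$ to depth $k+1$. Then $qn_kA_k\le E_k+A_{k+1}$. Iterating, for $k<mh$,
$$A_k\le\sum_{i=k}^{mh-1}Q_{k,i}E_i+Q_{k,mh-1}A,\qquad Q_{k,i}=\prod_{j=k}^i\frac1{qn_j}.$$
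Any $m$ consecutive factors have product at most $2/3$, and any shorter run has product at most $4/3$. So
$$Q_{k,i}\le\tfrac43\big(\tfrac23\big)^{\lfloor(i-k)/m\rfloor}.$$
For fixed $i$, the sum over all $k\le i$ is at most $4m$, and the sum over one residue class modulo $m$ is at most $4$. Therefore
$$\Psi\le5m(E+A),\qquad\Psi_2\le4(E+A).\tag{11}$$

*Step 3: the gain.* Since $m\ge4096$, we have $4\alpha^2\le1/(16m)$. Combining (10) and (11),
$$\Psi(r+1)-\Psi\le-\frac{E+A}{16m}+\frac{A}{8m}\le-\frac{\Psi}{80m^2}+\frac{A}{8m}.$$
By (8), $A\le2^he^{-4h}$ for all $r\ge r_1$. Also $\Psi(r_1)\le2m2^h$. After $320m^2h$ further rounds,
$$\Psi\le2m2^he^{-4h}+10m2^he^{-4h}=12m2^he^{-4h}.$$
Using $q^{|l|}\ge(3/4)^h$, $m<2^{h+1}$ and $h\ge12$, every cell then satisfies
$$e^{-\varepsilon(Y_l-\theta)}\le24\,(16/3)^he^{-4h}\le e^{-2h}.$$
So $\min_lY_l$ gains at least $mh/4$ within $320m^2h+s+1\le321m^2h$ rounds. Hence $\lambda_s-\rho\ge1/(1284m)$, and the choice of $m$ proves (a). ∎
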